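# Private Information Retrieval From a Cellular Network With Secret Content Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider private information retrieval (PIR) from the cellular network of Kumar, Graell i Amat, Rosnes, and Senigagliesi, where a trusted macro base station (MBS) assists $N$ caching small-cell base stations (SBSs), any $T$ of which may be spies. A trusted MBS can keep the content placement secret. We study what this secrecy is worth when $r$ successive requests must be hidden perfectly. The $F$ files are assumed to be long, uniformly distributed, and unknown to the spies, and users do not help the spies.

For caches that can hold the library, we give a protocol and a lower bound on the backhaul rate that applies to all schemes and every coverage geometry. They meet as the largest file popularity tends to zero, with $N$ and the download from the SBSs bounded. In this limit, secrecy is worth exactly one unmasked copy of each file per set of spies.

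We then let all SBSs collude, with each user able to reach the whole library in the caches and downloading $\delta F$ files. We determine the optimal backhaul rate $\mathsf R$ as $F\to\infty$, for arbitrary popularities, within a class that contains all linear schemes and allows nonlinear caches. For equal popularities and $r=cF\ln F$, it vanishes if $\delta\ge e^{-1/c}$. Otherwise it satisfies $\mathsf{kl}(1-\mathsf R\|\delta)=1/c$, where $\mathsf{kl}$ is the binary relative entropy.

## I. Introduction

Caching files in small-cell base stations (SBSs) reduces the traffic that a macro base station (MBS) must carry over its backhaul link [2], [3]. Kumar *et al.* [1] added the requirement that $T$ colluding spy SBSs learn nothing about the requested file, while the MBS is trusted. They proposed a protocol and optimized the content placement for it. With replicated files and $n$ SBSs in range, their protocol avoids the backhaul by downloading $n/(n-T)$ times the file size. It does not apply when all SBSs collude.

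Private information retrieval (PIR) originates in [4]. Its capacity is known for replicated storage with and without collusion [5], [6], and for storage with a maximum distance separable (MDS) code without collusion [7]. Coded storage with collusion and joint coding of files are studied in, e.g., [8]–[10]. By [6], the download $n/(n-T)$ is optimal for a large replicated library. In all these works, however, the servers know the storage code. In the network of [1] they need not, because the caches can be filled by a trusted party.

Secret storage is a familiar idea in cryptography. Oblivious RAM [11], [12] and PIR with secure hardware [13] permute the data secretly and reshuffle it as it is accessed. Secret-key PIR [14], [15] uses a static secret encoding and gives computational privacy. In particular, [15] has a scheme for a bounded number of queries. The system in [17] uses a trusted proxy and known popularities to flatten access frequencies. Information-theoretic schemes in which the client stores hints about the data are studied in [16]. These works do not determine the optimal communication rates under perfect privacy for static caches and a secret that is negligible compared with one file.

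In this paper, we determine these rates for large libraries in two regimes. We assume that the files are uniformly distributed and unknown to the spies, and that the users are honest. The answer depends on the number $r$ of requests served during the lifetime of the library.

1. *Bounded download from the SBSs.* For caches that can hold the library, the optimal backhaul rate equals the value of a linear program, up to an explicit error that is uniform in $r$ (Theorems 1 and 2). The lower bound holds for all schemes. When all users see the same $n$ SBSs, the program has a closed-form solution. Each file can then be retrieved $\lfloor n/T\rfloor$ times with no overhead and no backhaul, and the cost $n/(n-T)$ of [1] returns only gradually as $r/F$ grows.

2. *All SBSs collude.* If users download a constant fraction of the library, secrecy remains useful up to $r$ of order $F\ln F$. We find the exact asymptotic tradeoff among *separable* schemes, a class that includes all linear schemes (Theorem 3). A secret permutation of packets is optimal in this class.

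Both protocols serve requests as they arrive. The first masks queries as in [6], [8], and its converse uses the conditioning argument of [18], [19]. The second is a causal and exactly private form of soft covering [20]. Its converse combines the parametric optimization behind principal partitions [21] with a Chernoff-type inequality for entropies that we prove in the appendix.

*Notation:* We write $[n]=\{1,\ldots,n\}$, $x^+=\max(x,0)$, and $\mathsf{kl}(a\|\pi)=a\ln\frac a\pi+(1-a)\ln\frac{1-a}{1-\pi}$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in units of one file.

## II. System Model

The library consists of $F$ independent files $\boldsymbol X^{(1)},\ldots,\boldsymbol X^{(F)}$, each uniform on $\mathrm{GF}(q)^L$, with positive popularities $\boldsymbol p=(p_1,\ldots,p_F)$. There are $N$ SBSs, each with a cache of size $M\le F$ files.

### A. Content Placement

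The MBS draws a secret finite-valued key $K$, independent of the files. The key includes all randomness later used in queries. SBS $l$ stores a string $Z_l$ of at most $ML$ symbols, which is an arbitrary function of the files, the key, and any further private randomness. The caches are not updated.

### B. File Request

Users $t=1,\ldots,r$ arrive in turn. Their requests $\boldsymbol i=(i_1,\ldots,i_r)$ are i.i.d. with distribution $\boldsymbol p$. We set
$$\mathcal R_i=\{t:i_t=i\},\qquad S_i=|\mathcal R_i|\sim\mathrm{Bin}(r,p_i).$$
User $t$ is in range of a set $\mathcal B_t\subseteq[N]$ of SBSs. The coverage $\mathcal B=(\mathcal B_1,\ldots,\mathcal B_r)$ has an arbitrary distribution. Requests and coverage are independent of each other and of the files, key, and caches. The *history* at time $t$ is $(i_u,\mathcal B_u)_{u\le t}$.

The MBS supplies user $t$ with queries $Q_{t,l}$, $l\in\mathcal B_t$, which are functions of the key and the history. SBS $l$ returns a response $A_{t,l}$ that is a function of $(Q_{t,l},Z_l)$, with length determined by $Q_{t,l}$. The MBS also sends a backhaul message, with length determined by the key and the history.

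The *backhaul rate* $\mathsf R$ and the *SBS rate* $\mathsf D$ are the expected total lengths of the backhaul messages and of the responses, respectively, divided by $rL$.

### C. Private Information Retrieval and Problem Formulation

The spies see their own caches and the queries sent to them. They do not see the communication between the MBS and the users.

**Definition 1.** A scheme achieves PIR against $T\ge1$ colluding SBSs if the following hold.

- *Privacy:* For every $\mathcal T\subseteq[N]$ of size $T$ and every value of $\mathcal B$, the distribution of $(Z_l,Q_{1,l},\ldots,Q_{r,l})_{l\in\mathcal T}$ is the same for all $\boldsymbol i\in[F]^r$.
- *Recovery:* $\boldsymbol X^{(i_t)}$ is determined by the responses and backhaul message of user $t$, the key, and the history.

This privacy condition implies that of [1, Def. 1] for every user. As in [1], queries are not charged. To justify this, we consider sequences of schemes with $L\to\infty$ and $\mathsf H(K)\to0$, so that the key is negligible compared with a file. All other parameters are fixed in this limit.

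We denote by $\mathsf R^*(\mathsf D)$ the infimum of the limiting backhaul rates of such sequences with SBS rate at most $\mathsf D$. This function also determines the optimal weighted communication rate $\mathsf R+\theta\mathsf D$ considered in [1].

## III. Private Information Retrieval Protocol

In this section, $M=F$. The protocol, called Protocol 1, is specified by the amount $d_{t,l}$ that user $t$ downloads from SBS $l$ and the fraction $g_t$ of her file that she obtains from the SBSs.

**Definition 2.** A *schedule* consists of numbers $d_{t,l}\ge0$ and $g_t\in[0,1]$. Here $d_{t,l}$ depends only on $\mathcal B_1,\ldots,\mathcal B_t$ and vanishes for $l\notin\mathcal B_t$, while $g_t$ depends only on the history. The *exposure* of user $t$ to a set $\mathcal T$ is
$$e_{t,\mathcal T}=\Big(g_t-\sum_{l\notin\mathcal T}d_{t,l}\Big)^+ .$$
The following conditions must hold for all requests and coverage sets.

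- **C1.** $g_t\le\sum_l d_{t,l}$ for all $t$.
- **C2.** $\sum_{t\in\mathcal R_i}e_{t,\mathcal T}\le1$ for every file $i$ and every $\mathcal T$ of size $T$.

Fully masked queries, as in [1], have zero exposure. Condition C2 instead allows each set of spies to deliver one unmasked copy of each file. Let
$$\mathsf R_{\sf sch}(\mathsf D)=\min\Big\{1-\frac1r\mathbb E\sum_tg_t\ :\ \frac1r\mathbb E\sum_{t,l}d_{t,l}\le\mathsf D\Big\},\tag{1}$$
where the minimum is over schedules. This is a finite linear program.

### A. Query Construction

Fix a schedule and a large integer $\beta$. Replace $d_{t,l}$ by $\lfloor\beta d_{t,l}\rfloor/\beta$ and $g_t$ by $(\lfloor\beta g_t\rfloor-N)^+/\beta$. This preserves C1 and C2 and reduces each $g_t$ by at most $(N+1)/\beta$.

Let $\mathbb F$ be a large extension field of $\mathrm{GF}(q)$. Write each file as a matrix over $\mathbb F$ with $\beta$ rows, and stack the files into a matrix $\boldsymbol X$. The MBS draws a uniform $\beta F\times\beta F$ matrix $\boldsymbol W$ over $\mathbb F$. Every SBS stores
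$$\boldsymbol Z=\begin{cases}\boldsymbol W^{-1}\boldsymbol X&\text{if }\boldsymbol W\text{ is invertible},\\ \boldsymbol X&\text{otherwise.}\end{cases}$$
Let $\boldsymbol W_i$ be the $i$-th block of $\beta$ rows of $\boldsymbol W$. In the invertible case, $\boldsymbol W_i\boldsymbol Z=\boldsymbol X^{(i)}$.

For user $t$, let $n_t=\beta\sum_ld_{t,l}$. Let $\boldsymbol E_t$ be a fixed $n_t\times n_t$ Cauchy matrix, so that all its square submatrices are invertible. Her subqueries are the rows of
$$\boldsymbol E_t\begin{pmatrix}\boldsymbol G_t\boldsymbol W_{i_t}\\ \boldsymbol U_t\end{pmatrix},\tag{2}$$
and a fixed set of $\beta d_{t,l}$ of them goes to SBS $l$. Here $\boldsymbol U_t$ is a fresh uniform matrix with $n_t-\beta g_t$ rows. The $\beta g_t\times\beta$ matrix $\boldsymbol G_t$ is chosen as follows.

Let $\mathcal K_{t,\mathcal T}$ be the space of all $\boldsymbol u\in\mathbb F^{\beta g_t}$ such that $(\boldsymbol u,\boldsymbol 0)=\boldsymbol v\boldsymbol E_t$ for some $\boldsymbol v$ supported on the rows sent to $\mathcal T$. Every submatrix of $\boldsymbol E_t$ has full rank, so
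$$\dim\mathcal K_{t,\mathcal T}=\Big(\beta\sum_{l\in\mathcal T}d_{t,l}-(n_t-\beta g_t)\Big)^+=\beta e_{t,\mathcal T}.$$
We require that $\boldsymbol G_t$ have full row rank and that, for every $\mathcal T$, the sum
$$\sum_{u\le t:\ i_u=i_t}\mathcal K_{u,\mathcal T}\,\boldsymbol G_u\subseteq\mathbb F^\beta\tag{3}$$
be direct.

By C2, the dimensions in (3) add up to at most $\beta$. Given valid earlier choices, a uniform $\boldsymbol G_t$ therefore violates each of the $\binom NT+1$ requirements with probability less than $1/(|\mathbb F|-1)$. Hence a valid matrix exists when $\mathbb F$ is large. We take the first one in a fixed order, so that $\boldsymbol G_t$ depends only on the history.

### B. Response Vectors

An SBS answers a subquery $\boldsymbol q$ with $\boldsymbol q\boldsymbol Z$. If $\boldsymbol W$ is invertible, the user multiplies the responses by $\boldsymbol E_t^{-1}$ and obtains $\boldsymbol G_t\boldsymbol X^{(i_t)}$. The MBS sends $\beta(1-g_t)$ complementary rows of the file. If $\boldsymbol W$ is singular, which has probability less than $1/(|\mathbb F|-1)$, the MBS sends the whole file.

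### C. Privacy

**Theorem 1.** *For $M=F$, Protocol 1 achieves PIR against $T$ colluding SBSs, and $\mathsf R^*(\mathsf D)\le\mathsf R_{\sf sch}(\mathsf D)$.*

*Proof:* Fix $\boldsymbol i$, $\mathcal B$, and $\mathcal T$. For every value of the key $(\boldsymbol W,\boldsymbol U_1,\ldots,\boldsymbol U_r)$, the matrix $\boldsymbol Z$ is uniform. It is thus independent of the queries.

The subqueries seen by $\mathcal T$ are fixed linear combinations of the independent uniform rows of $\boldsymbol W,\boldsymbol U_1,\ldots,\boldsymbol U_r$. We claim that their coefficient vectors are linearly independent. Consider a linear relation, with coefficients $\boldsymbol v_t$ on the subqueries of user $t$.

Since $\boldsymbol U_t$ is used only by user $t$, we have $\boldsymbol v_t\boldsymbol E_t=(\boldsymbol u_t,\boldsymbol 0)$ with $\boldsymbol u_t\in\mathcal K_{t,\mathcal T}$. The coefficient of $\boldsymbol W_i$ then gives $\sum_{t\in\mathcal R_i}\boldsymbol u_t\boldsymbol G_t=\boldsymbol 0$. The sum (3) is direct and each $\boldsymbol G_t$ has full row rank. Hence every $\boldsymbol u_t$, and therefore every $\boldsymbol v_t$, is zero.

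The spies thus see independent uniform subqueries, whatever $\boldsymbol i$ is. The key does not depend on $L$. Letting $\beta$ and $|\mathbb F|$ grow gives the stated rate. ∎

### D. Example

Let $N=2$, $T=1$, $\beta=2$, and $\mathsf D=1$, with both SBSs in range. Let $\boldsymbol w_1,\boldsymbol w_2$ be the rows of $\boldsymbol W_i$. With simplified coefficients, successive requests for file $i$ are served as follows, where $\boldsymbol u$ is fresh each time.

| Request for file $i$ | Query to SBS 1 | Query to SBS 2 | Backhaul |
|---|---|---|---|
| first | $\boldsymbol w_1$ | $\boldsymbol w_2$ | $0$ |
| second | $\boldsymbol w_2$ | $\boldsymbol w_1$ | $0$ |
| later | $\boldsymbol u$ | $\boldsymbol u+\boldsymbol w_1$ | $1/2$ |

Each SBS sees independent uniform vectors. The protocol in [1] corresponds to using the last row for all requests.

## IV. Backhaul Rate Analysis: Bounded SBS Rate

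In this section, we show that C2 is necessary on average, up to a small error. No linearity is assumed. We first record a sampling fact that is also used in the appendix.

**Lemma 1.** *Let $\mathcal R\subseteq[r]$ be a random set of size at least $s$ whose distribution is invariant under permutations of $[r]$. There are random $\tau_1,\ldots,\tau_s\in\mathcal R$ that are i.i.d. uniform on $[r]$ and such that, given $\mathcal R$, each $\tau_j$ is uniform on $\mathcal R$.*

*Proof:* Draw $s$ i.i.d. uniform elements of $[r]$, and map their distinct values into $\mathcal R$ by a uniformly random injection. The resulting sequence has the same pattern of equalities as the original one, and its distribution is permutation invariant. Hence it is i.i.d. uniform. The last claim holds because the injection is uniform. ∎

By privacy, the expected length of $A_{t,l}$ given $(\boldsymbol i,\mathcal B)$ does not depend on $\boldsymbol i$. We denote it by $d_{t,l}L$. It depends only on $\mathcal B_1,\ldots,\mathcal B_t$.

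**Lemma 2.** *Fix a value of $\mathcal B$ and a set $\mathcal T$ of size $T$. Let $Q$ be all queries sent to $\mathcal T$, let $A_t=(A_{t,l})_{l\in\mathcal T}$, and let $D_0=\frac1r\sum_{t,l}d_{t,l}$. Then*
$$\mathbb E\sum_{i=1}^F\Big(\sum_{t\in\mathcal R_i}\mathsf I(\boldsymbol X^{(i)};A_t\mid Q)-1\Big)^+\le3r\sqrt{D_0\|\boldsymbol p\|_2},\tag{4}$$
*where the mutual informations are computed for fixed $\boldsymbol i$ and the expectation is over $\boldsymbol i$.*

*Proof:* All entropies in this proof are conditioned on $Q$. The files remain independent and uniform under this conditioning. By privacy, the joint entropies of $A_1,\ldots,A_r$ do not depend on $\boldsymbol i$. We may assume $D_0>0$, and we set
$$\xi=\sqrt{D_0\|\boldsymbol p\|_2},\qquad s=\lceil1/\xi\rceil,\qquad m=\lceil1/\|\boldsymbol p\|_2\rceil.$$

We first condition on a few responses to make the others nearly independent. Let $\tau_1,\tau_2,\ldots$ be i.i.d. uniform on $[r]$, and define
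$$c_j=\mathbb E\,\mathsf H(A_{\tau_{j+1}}\mid A_{\tau_1},\ldots,A_{\tau_j}).$$
The sequence $c_j$ is nonnegative and nonincreasing, with $c_0\le D_0$. Choose $j$ uniformly from $\{0,\ldots,m-1\}$ and put $Y=(A_{\tau_1},\ldots,A_{\tau_j})$. These choices are independent of $\boldsymbol i$, and entropies are computed with the indices fixed. For $\mathcal G\subseteq[r]$, let
$$C(\mathcal G)=\sum_{t\in\mathcal G}\mathsf H(A_t\mid Y)-\mathsf H\big((A_t)_{t\in\mathcal G}\mid Y\big)\ge0.$$
By Lemma 1, a uniform set $\mathcal G$ of size $u$ contains $u$ i.i.d. uniform indices. Hence
$$\mathbb E\,C(\mathcal G)\le\frac1m\sum_{j=0}^{m-1}\sum_{v=0}^{u-1}(c_j-c_{j+v})\le\binom u2\frac{D_0}m.\tag{5}$$

Next, let $y_i=\mathsf I(\boldsymbol X^{(i)};Y)\in[0,1]$. Subadditivity of entropy gives
$$\sum_{t\in\mathcal G}\mathsf I(\boldsymbol X^{(i)};A_t\mid Y)\le C(\mathcal G)+\mathsf H(\boldsymbol X^{(i)}\mid Y)=C(\mathcal G)+1-y_i.$$
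Consequently,
$$\sum_{t\in\mathcal G}\mathsf I(\boldsymbol X^{(i)};A_t)\le1+(|\mathcal G|-1)y_i+C(\mathcal G).\tag{6}$$

Split each $\mathcal R_i$ uniformly at random into $\lceil S_i/s\rceil$ groups of prescribed sizes at most $s$, and sum (6) over the groups. The left side of (4) is then at most
$$\frac rs+\mathbb E\sum_{\mathcal G}C(\mathcal G)+\mathbb E\sum_i(S_i-1)^+y_i.$$
The first term is at most $r\xi$. Given $S_1,\ldots,S_F$, each group is a uniform set of its size. By (5), the second term is therefore at most $r(s-1)D_0/(2m)\le r\xi/2$.

For the third term, independence of the files gives
$$\mathbb E\sum_iy_i^2\le\mathbb E\sum_i y_i\le\mathbb E\,\mathsf H(Y)\le(m-1)D_0.$$
Also, $\mathbb E\sum_i((S_i-1)^+)^2\le\mathbb E\sum_iS_i(S_i-1)\le r^2\|\boldsymbol p\|_2^2$. By the Cauchy–Schwarz inequality, the third term is at most $r\xi$. ∎

**Theorem 2.** *For every cache size, number of requests, popularity distribution, and coverage distribution,*
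$$\mathsf R^*(\mathsf D)\ge\mathsf R_{\sf sch}(\mathsf D)-3\binom NT\sqrt{\mathsf D\|\boldsymbol p\|_2}.\tag{7}$$

*Proof:* Let $b_tL$ be the expected length of the backhaul message of user $t$ given the history. Put $g_t=(1-b_t-\mathsf H(K))^+$. The file is independent of $K$, so recovery implies $1\le b_t+\sum_ld_{t,l}$. Thus C1 holds.

In the notation of Lemma 2, recovery also implies
$$\mathsf H(\boldsymbol X^{(i_t)}\mid A_t,Q)\le\mathsf H(K)+b_t+\sum_{l\notin\mathcal T}d_{t,l}.$$
Hence $e_{t,\mathcal T}\le\mathsf I(\boldsymbol X^{(i_t)};A_t\mid Q)$.

We now enforce C2. Let $\sigma_{t,\mathcal T}$ be the amount by which the term $u=t$ increases
$$\Big(\sum_{u\le t:\ i_u=i_t}e_{u,\mathcal T}-1\Big)^+.$$
Then $0\le\sigma_{t,\mathcal T}\le e_{t,\mathcal T}\le g_t$. Put $g'_t=g_t-\max_{\mathcal T}\sigma_{t,\mathcal T}$, which depends only on the history. Its exposure to $\mathcal T$ is at most $e_{t,\mathcal T}-\sigma_{t,\mathcal T}$, and these quantities sum to at most one over each $\mathcal R_i$. Thus $(d,g')$ is a schedule.

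By Lemma 2 and Jensen's inequality over $\mathcal B$,
$$\frac1r\mathbb E\sum_t(g_t-g'_t)\le3\binom NT\sqrt{\mathsf D\|\boldsymbol p\|_2}.$$
Finally, $\mathsf R\ge1-\frac1r\mathbb E\sum_tg_t-\mathsf H(K)$ and $\mathsf H(K)\to0$. ∎

Since $\|\boldsymbol p\|_2^2\le\max_ip_i$, Theorems 1 and 2 meet as $\max_ip_i\to0$ with $N$ and $\mathsf D$ bounded. This includes Zipf popularities with skewness at most one as $F\to\infty$.

### A. Common Coverage

**Proposition 1.** *If every user is in range of all $N$ SBSs and $\rho=T/N$, then*
$$\mathsf R_{\sf sch}(\mathsf D)=1-\frac1r\sum_{i=1}^F\mathbb E\min\big\{S_i,\ S_i\mathsf D,\ 1+(1-\rho)S_i\mathsf D\big\}.\tag{8}$$

*Proof:* Let $d_t=\sum_ld_{t,l}$, which is deterministic here. Averaging C2 over $\mathcal T$ gives
$$\sum_{t\in\mathcal R_i}g_t\le1+(1-\rho)\sum_{t\in\mathcal R_i}d_t.$$
The left side is also at most $S_i$ and at most $\sum_{t\in\mathcal R_i}d_t$. Since $\mathbb E[\sum_{t\in\mathcal R_i}d_t\mid S_i]\le S_i\mathsf D$, no schedule does better than (8).

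To attain (8), take $d_{t,l}=\mathsf D/N$ and
$$g_t=\min\{1,\ \mathsf D,\ (1-\rho)\mathsf D+\nu_t\},$$
where $\nu_t$ is one minus the total exposure of the earlier requests for file $i_t$. ∎

The value (8) is within $F/r$ of $(1-(1-\rho)\mathsf D)^+$. For $T<N$, the latter rate is achieved by applying the protocol in [1] to a fraction of each file. For common coverage, $M=F$, and vanishing popularities, that protocol is therefore asymptotically optimal when $r/F\to\infty$, even against secret nonlinear placements.

### B. Popular Content Placement

Suppose that $M<F$ and that the caches may depend only on the $M$ most popular files. Theorems 1 and 2 then hold with the additional condition that $g_t=0$ for uncached files. Protocol 1 is simply run on the cached files. In the proof of Theorem 2 the condition holds automatically, because an uncached file forces $b_t\ge1$. The sum in (8) is restricted to the cached files.

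## V. Backhaul Rate Analysis: All SBSs Collude

For $T=N$, condition C2 says that each file can be delivered from the caches only once. We now show that a larger download allows a logarithmic number of deliveries, and we find the exact constant.

**Definition 3.** A scheme is *separable* if, for each $t$, there is a space $\mathcal G_t$ of linear forms on $\boldsymbol X^{(i_t)}$, determined by the key and the history, with two properties. The values of these forms are determined by the SBS responses to user $t$, the key, and the history. The backhaul message has at least $L-\dim\mathcal G_t$ symbols.

The caches and responses of a separable scheme may be nonlinear. For example, every scheme that serves each request either wholly from the SBSs or wholly from the MBS is separable.

Every scheme that is linear for each value of the key is also separable. Indeed, let $\mathcal X$, $\mathcal A$, and $\mathcal M$ be the spaces of forms given by the requested file, the responses, and the backhaul message. Recovery means $\mathcal X\subseteq\mathcal A+\mathcal M$, so $\dim\mathcal M\ge L-\dim(\mathcal X\cap\mathcal A)$.

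We write $\mathsf R^*_{\sf sep}$ for the optimum over separable schemes. Define
$$x_i=\frac{rp_i}{\ln F},\qquad\alpha(x,\pi)=\max\{a\in[0,1]:x\,\mathsf{kl}(a\|\pi)\le1\},$$
$$\Psi(\delta)=\max\Big\{\sum_ip_i\,\alpha(x_i,\pi_i)\ :\ \pi_i\in[0,1],\ \sum_i\pi_i\le\delta F\Big\}.$$

**Theorem 3.** *Fix $N$ and $\delta\in(0,1)$, and let $T=N$. Suppose that every user is in range of at least $k\ge1$ SBSs and that $M\ge F/k$. Then, as $F\to\infty$,*
$$\mathsf R^*_{\sf sep}(\delta F)=1-\Psi(\delta)+o(1),$$
*uniformly in $r$, $\boldsymbol p$, and the coverage distribution.*

Achievability is proved below, and the converse is proved in the appendix.

We use the following consequences of the joint convexity of $\mathsf{kl}$. The function $\alpha(x,\cdot)$ is concave. It is also continuous and nondecreasing, and $\alpha(x,\pi)\ge\pi$. Moreover,
$$\alpha((1-\epsilon)x,\pi)\le\alpha(x,\pi)+\epsilon,\qquad\Psi(\delta+\epsilon)\le\Psi(\delta)+\epsilon/\delta.\tag{9}$$
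The first inequality follows from $\mathsf{kl}((1-\epsilon)a+\epsilon\pi\|\pi)\le(1-\epsilon)\mathsf{kl}(a\|\pi)$. The second holds because $\Psi$ is concave with values in $[0,1]$.

For equal popularities, concavity shows that $\pi_i=\delta$ is optimal. This gives the following special case.

**Corollary 1.** *In the setting of Theorem 3, let $p_i=1/F$ and $r/(F\ln F)\to c\in(0,\infty)$. If $\delta\ge e^{-1/c}$, then $\mathsf R^*_{\sf sep}(\delta F)\to0$. Otherwise it tends to the unique $\mathsf R\in(0,1-\delta)$ with*
$$\mathsf{kl}(1-\mathsf R\,\|\,\delta)=1/c.$$

For comparison, downloading a fraction $\delta$ of every file gives $\mathsf R=1-\delta$.

### A. Content Placement

We now describe Protocol 2. Fix $\epsilon<\delta/4$ with $1/\epsilon$ an integer. Take an optimal vector $(\pi_i)$ for $\Psi(\delta-2\epsilon)$ and round each entry up into $\{\epsilon,2\epsilon,\ldots,1\}$. Files with the same value form a *class*. Raise the value to one in every class with fewer than $\epsilon^2F$ files. After these changes, $\sum_i\pi_i\le\delta F$.

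Files with value one are downloaded in full by every user. The other classes are treated independently. Consider one of them, with $f\ge\epsilon^2F$ files and value $\pi\in[\epsilon,1-\epsilon]$.

Split each file into $\beta=\epsilon^{-2}$ packets, and create $f\beta$ storage positions. Each position independently receives a secret label $J$. The label is $0$ with probability $\epsilon$, and is otherwise a uniformly chosen file of the class. Place distinct packets of file $i$ in the positions labeled $i$ until packets or positions run out. Fill the remaining positions with the remaining packets in a fixed order.

Each position is stored across the SBSs with a public $(N,k)$ MDS code over an extension field. This uses caches of size $F/k$, and any user can read any position at the cost of one packet.

### B. Query Construction

For each file $i$ of the class, put $a_i=\alpha(x_i/(1-\epsilon),\pi)$. By (9),
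$$a_i\ge\alpha(x_i,\pi)-\epsilon,\qquad rp_i\,\mathsf{kl}(a_i\|\pi)\le(1-\epsilon)\ln F.\tag{10}$$

For every position and user, the MBS draws a bit, and the user reads the position if the bit is one. Different positions use independent randomness.

Consider one position. Let $w_j$ be the current posterior probability that $J=j$, given the requests and the earlier bits of this position. Put $\kappa=\epsilon^4/16$. The position is *available* for file $i$ if $w_i\le\kappa$ and $w_0\ge\epsilon/2$.

If the requested file $i$ belongs to the class and the position is available for it, the bit is one with probability
$$\begin{cases}a_i&\text{if }J=i,\\ \pi-(a_i-\pi)w_i/w_0&\text{if }J=0,\\ \pi&\text{otherwise.}\end{cases}\tag{11}$$
In all other cases, it is one with probability $\pi$. The middle entry of (11) is a probability because $0\le(a_i-\pi)w_i/w_0\le2\kappa/\epsilon\le\pi$.

The MBS tells the user which positions among those she read hold packets of her file, and sends her the missing packets.

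### C. Privacy and Backhaul Rate

Averaging (11) over the posterior gives exactly $\pi$. Hence, for every request sequence, the bits of the class are i.i.d. Bernoulli$(\pi)$. The stored packets are a permutation of uniform packets, so they are independent of the labels and the bits. Privacy is therefore perfect.

The SBS rate is $\sum_i\pi_i\le\delta F$. The scheme is linear, and its key does not depend on $L$. It remains to show that positions stay available.

**Lemma 3.** *For $F$ sufficiently large in terms of $\epsilon$, a position with label $i\neq0$ is available for file $i$ at all times with probability at least $1-2\epsilon$.*

*Proof:* When (11) is used for file $j$ and produces the bit $b$, Bayes' rule multiplies $w_j$ by $\ell_j(b)$, where
$$\ell_j(1)=a_j/\pi,\qquad\ell_j(0)=(1-a_j)/(1-\pi).$$
The weights of the other files do not change. Since $\ell_j\le1/\epsilon$ and the initial weights are at most $1/(\epsilon^2F)$, we always have $w_j\le\kappa/\epsilon$ for $j\ne0$. From now on, condition on $J=i$.

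First consider $w_0$. The weights $w_j$, $j\notin\{0,i\}$, are martingales, and no two of them change at the same time. Their increments are thus orthogonal. The variance of their sum is at most
$$\sum_{j\notin\{0,i\}}\mathbb E\,w_j^2\le\frac\kappa\epsilon\sum_{j\notin\{0,i\}}\mathbb E\,w_j\le\frac\kappa\epsilon.$$
Since $w_i\le\epsilon/4$, the weight $w_0$ can fall below $\epsilon/2$ only if this sum rises by more than $\epsilon/4$. By Kolmogorov's inequality, this has probability at most $16\kappa/\epsilon^3=\epsilon$.

Next consider $w_i$. Choose $\eta>0$ with $(1+\eta)\epsilon^{-\eta}(1-\epsilon)\le1-\epsilon/2$. For $0\le u\le1/\epsilon$,
$$u^{1+\eta}-1-(1+\eta)(u-1)\le\eta(1+\eta)\epsilon^{-\eta}(u\ln u-u+1).$$
Indeed, both sides vanish with their first derivatives at $u=1$, and the second derivatives are ordered. Setting $u=\ell_i(b)$ and averaging over $b\sim\mathrm{Bernoulli}(\pi)$ gives
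$$1\le\mathbb E_{b\sim\mathrm{Bernoulli}(a_i)}\,\ell_i(b)^\eta\le1+\eta(1+\eta)\epsilon^{-\eta}\mathsf{kl}(a_i\|\pi).$$
Thus $w_i^\eta$ is a submartingale. Each user requests file $i$ with probability $p_i$, so by (10) its final expectation is at most
$$(\epsilon^2F)^{-\eta}\exp\big(rp_i\,\eta(1+\eta)\epsilon^{-\eta}\mathsf{kl}(a_i\|\pi)\big)\le\epsilon^{-2\eta}F^{-\eta\epsilon/2}.$$
By Doob's inequality, $w_i$ ever exceeds $\kappa$ with probability at most $\epsilon$ when $F$ is large. ∎

The number of positions labeled $i$ has mean $(1-\epsilon)\beta$ and standard deviation at most $\sqrt\beta=\epsilon\beta$. On average, at least $(1-2\epsilon)\beta$ packets of file $i$ therefore lie in such positions.

The state of a position before time $t$ is independent of $i_t$. By Lemma 3, a user requesting file $i$ reads each of these packets with probability at least $(1-2\epsilon)a_i$. With (10), this gives
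$$1-\mathsf R\ge\Psi(\delta-2\epsilon)-5\epsilon.$$
Letting $\epsilon\to0$ and using (9) proves the achievability part of Theorem 3.

## VI. Numerical Results

We evaluate (8) for $N=3$ SBSs in range of all users, $M=F$, equal popularities, and $\mathsf D=1$. As $F\to\infty$ with $r/F\to c$, Theorems 1 and 2 give
$$\mathsf R^*(1)\to\frac1c\,\mathbb E\,(TS/3-1)^+,\qquad S\sim\mathrm{Poisson}(c).$$
The table lists this limit. The last column applies the protocol in [1] to as large a fraction of each file as $\mathsf D=1$ allows.

| | $c=1/4$ | $c=1$ | $c=2$ | $c=4$ | $c=8$ | [1] |
|---|---|---|---|---|---|---|
| $T=1$ | 0.0002 | 0.008 | 0.036 | 0.112 | 0.209 | 0.333 |
| $T=2$ | 0.041 | 0.157 | 0.279 | 0.427 | 0.542 | 0.667 |
| $T=3$ | 0.115 | 0.368 | 0.568 | 0.755 | 0.875 | 1 |

The gain carries over to the weighted communication rate. For $T=1$ and $\theta=0.7$, the protocol in [1] does not improve on the value one obtained without caching. With $c=1$, Protocol 1 achieves $0.708$.

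The rate (8) is achievable for every $F$. The lower bound (7), on the other hand, is informative only for large libraries.

## VII. Conclusion

We showed how far a trusted MBS can reduce the cost of PIR from edge caches by keeping the placement secret, for uniform files unknown to the spies and honest users. With caches that hold the library, a bounded download, and vanishing popularities, the optimal gain is one unmasked copy of each file per set of spies. When all SBSs collude and users download a constant fraction of the library, the optimum among separable schemes is given by a relative entropy constraint at the scale of $F\ln F$ requests.

Two questions remain open. The first is whether the converse in Theorem 3 holds without separability. The second is the exact tradeoff at bounded SBS rate when $M<F$ and the placement is unrestricted. Theorem 2 still applies there, but we have no matching protocol.

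## Appendix: Proof of the Converse in Theorem 3

Consider a separable scheme with SBS rate at most $\delta F$. We fix a value of $\mathcal B$ in the construction below. Final expectations also average over $\mathcal B$.

### A. Coupling All Request Sequences

Let $Z$ and $Q$ denote all caches and all queries. By privacy, $(Z,Q)$ has the same distribution for every request sequence $\omega\in[F]^r$.

We can therefore draw one pair $(Z,Q)$ and then, for every $\omega$, a library and key $(\boldsymbol X^\omega,K^\omega)$ from their conditional distribution given $(Z,Q)$ under $\omega$. The responses $A_t$ to user $t$ are functions of $(Z,Q)$, so they are common to all $\omega$.

Let $\Theta=(K^\omega)_\omega$. It determines $Q$, and $\mathsf H(\Theta)\le F^r\mathsf H(K)\to0$ as $L\to\infty$. From now on, *all entropies are conditioned on a value of $\Theta$*. Define
$$\Delta=\sum_\omega\big(F-\mathsf H(\boldsymbol X^\omega)\big).$$
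Each summand is nonnegative, and $\mathbb E\Delta\to0$ as $L\to\infty$.

A *family* $V=(V_{\omega,i})$ consists of one space of linear forms on the file $\boldsymbol X^{\omega,(i)}$ for each pair $(\omega,i)$. Sums, intersections, and inclusions of families are componentwise. We identify a family with the random variable that lists the values of its forms. For any $Y$,
$$\mathsf H(V+V'\mid Y)+\mathsf H(V\cap V'\mid Y)\le\mathsf H(V\mid Y)+\mathsf H(V'\mid Y),\tag{12}$$
because $V+V'$ is equivalent to $(V,V')$, and $V\cap V'$ is a function of each of $V$ and $V'$.

Let $U_t$ be the family whose $(\omega,i)$ component is the space $\mathcal G_t^\omega$ of Definition 3 if $\omega_t=i$, and is zero otherwise. Then $U_t$ is a function of $A_t$, and $U=\sum_tU_t$ is a function of $Z$. Therefore
$$\mathbb E\,\frac1r\sum_t\mathsf H(U_t)\le\delta F,\qquad\mathbb E\,\mathsf H(U)\le NF.\tag{13}$$

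### B. Removing Frequently Downloaded Information

For $\pi\in[0,1]$, let $Y_\pi$ be a family that attains
$$\phi(\pi)=\max_Y\Big[\frac1r\sum_t\mathsf I(Y;U_t)-\pi\,\mathsf H(Y)\Big].$$
There are finitely many families, so $\phi$ is piecewise linear, with slope $-\mathsf H(Y_\pi)$ almost everywhere. Since $\phi(1)\ge0$,
$$\int_0^1\mathsf H(Y_\pi)\,d\pi\le\phi(0)\le\frac1r\sum_t\mathsf H(U_t).\tag{14}$$
Comparing $Y_\pi$ with $Y_\pi+V$ shows that every family $V$ satisfies
$$\frac1r\sum_t\mathsf H(V\cap U_t\mid Y_\pi)\le\frac1r\sum_t\mathsf I(V;U_t\mid Y_\pi)\le\pi\,\mathsf H(V\mid Y_\pi).\tag{15}$$

### C. A Chernoff Bound for Entropies

Given indices $\tau_1,\ldots,\tau_s$, we define families $V_\lambda$ that represent the information delivered at least $\lambda$ times. Start with $V_0=U$ and $V_\lambda=0$ for $\lambda\ge1$. For $j=1,\ldots,s$, update simultaneously
$$V_\lambda\leftarrow V_\lambda+(V_{\lambda-1}\cap U_{\tau_j}),\qquad\lambda\ge1.\tag{16}$$
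The chain $V_0\supseteq V_1\supseteq\cdots$ remains nested, and $V_\lambda=0$ for $\lambda>s$.

The two summands in (16) intersect in $V_\lambda\cap U_{\tau_j}$. In each component, the dimension of $V_\lambda$ thus increases by $\dim(V_{\lambda-1}\cap U_{\tau_j})-\dim(V_\lambda\cap U_{\tau_j})$. These increments telescope over $\lambda$, so the final families satisfy
$$\sum_{\lambda=1}^s\dim(V_\lambda)_{\omega,i}=\sum_{j=1}^s\dim(U_{\tau_j})_{\omega,i}.\tag{17}$$

**Lemma 4.** *If $\tau_1,\ldots,\tau_s$ are i.i.d. uniform on $[r]$, $0<\pi<1$, and $\pi\le\lambda/s\le1$, then*
$$\mathbb E_\tau\,\mathsf H(V_\lambda\mid Y_\pi)\le\mathsf H(U)\,e^{-s\,\mathsf{kl}(\lambda/s\|\pi)}.$$

*Proof:* Write $h(\cdot)=\mathsf H(\cdot\mid Y_\pi)$. For $z\ge1$, define
$$\Phi=h(V_0)+\sum_{\mu\ge1}(z^\mu-z^{\mu-1})h(V_\mu).$$
Consider one update, and let $u_\mu=h(V_\mu\cap U_{\tau_j})$ before it. By (12), $h(V_\mu)$ increases by at most $u_{\mu-1}-u_\mu$. Hence $\Phi$ increases by at most
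$$(z-1)\sum_{\mu\ge1}z^{\mu-1}(u_{\mu-1}-u_\mu)=(z-1)\Big[u_0+\sum_{\mu\ge1}(z^\mu-z^{\mu-1})u_\mu\Big].$$
By (15), the average of the right side over $\tau_j$ is at most $(z-1)\pi\Phi$. After $s$ updates,
$$\mathbb E_\tau\Phi\le\mathsf H(U)(1-\pi+\pi z)^s.$$
Nestedness gives $\Phi\ge z^\lambda h(V_\lambda)$. The infimum of $z^{-\lambda}(1-\pi+\pi z)^s$ over $z\ge1$ is $e^{-s\,\mathsf{kl}(\lambda/s\|\pi)}$. ∎

### D. Completing the Proof

Draw $\omega$ with i.i.d. entries from $\boldsymbol p$, independently of the coupling. Define
$$y_i(\pi)=\mathbb E\,\mathsf I(\boldsymbol X^{\omega,(i)};Y_\pi),\qquad\pi_i=\int_0^1y_i(\pi)\,d\pi\in[0,1].$$
For each $\omega$,
$$\sum_i\mathsf I(\boldsymbol X^{\omega,(i)};Y_\pi)\le F-\mathsf H(\boldsymbol X^\omega\mid Y_\pi)\le\mathsf H(Y_\pi)+\Delta.$$
Together with (13) and (14), this gives
$$\sum_i\pi_i\le\delta F+\mathbb E\Delta.\tag{18}$$

Fix $\epsilon\in(0,1/4)$. Take $F$ large enough that $NF^{-\epsilon}\le\epsilon/2$ and $\ln F\ge\epsilon^{-3}\ln(1/\epsilon)$. Then take $L$ large enough that $\mathbb E\Delta\le\epsilon/2$.

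Let $\bar g_i$ be the average of $\dim\mathcal G_t^\omega/L$ over $t\in\mathcal R_i$, with $\bar g_i=0$ if $S_i=0$. Separability gives
$$1-\mathsf R\le\frac1r\sum_i\mathbb E[S_i\bar g_i].\tag{19}$$

Consider first a file with $rp_i\ge\epsilon^{-3}$, and put $s=\lceil(1-\epsilon)rp_i\rceil$. Conditionally on the event $\mathcal E=\{S_i\ge s\}$, choose $\tau_1,\ldots,\tau_s\in\mathcal R_i$ by Lemma 1 and run (16). Define
$$v_\lambda=\mathbb E\big[\mathbf 1_{\mathcal E}\dim(V_\lambda)_{\omega,i}/L\big].$$
The sequence $v_\lambda$ is nonincreasing and lies in $[0,1]$. By (17) and Lemma 1,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\bar g_i]=\frac1s\sum_{\lambda=1}^sv_\lambda.\tag{20}$$

A space of $uL$ independent forms on $\boldsymbol X^\omega$ has entropy at least $u-\Delta$, since $(F-u)L$ further symbols determine the library. The component $(V_\lambda)_{\omega,i}$ is a function of $\boldsymbol X^{\omega,(i)}$ and also of $V_\lambda$. Hence
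$$\dim(V_\lambda)_{\omega,i}/L\le\mathsf I(\boldsymbol X^{\omega,(i)};Y_\pi)+\mathsf H(V_\lambda\mid Y_\pi)+\Delta.$$

Let $\alpha_i(\pi)=\alpha((1-2\epsilon)x_i,\pi)$. If $\lambda/s>\alpha_i(\pi)$, then $\lambda/s>\pi$ and $s\,\mathsf{kl}(\lambda/s\|\pi)\ge(1+\epsilon)\ln F$. Lemma 4 and (13) therefore give, for $0<\pi<1$,
$$v_\lambda\le y_i(\pi)+\epsilon\qquad\text{whenever }\lambda/s>\alpha_i(\pi).\tag{21}$$

Let $\Lambda\in\{0,\ldots,s\}$ be a random variable with $\Pr(\Lambda\ge\lambda)=(v_\lambda-\epsilon)^+$ for $1\le\lambda\le s$. Let $\Pi$ be the least $\pi$ with $\alpha_i(\pi)\ge\Lambda/s$. By (21), $\Pr(\Pi>\pi)\le y_i(\pi)$, so $\mathbb E\Pi\le\pi_i$. Using (20), concavity, and (9),
$$\mathbb E[\mathbf 1_{\mathcal E}\,\bar g_i]\le\mathbb E\,\alpha_i(\Pi)+\epsilon\le\alpha_i(\pi_i)+\epsilon\le\alpha(x_i,\pi_i)+3\epsilon.$$

Chebyshev's inequality gives $\Pr(S_i<s)\le\epsilon$. Also, $\mathbb E|S_i-rp_i|\le\sqrt{rp_i}\le\epsilon rp_i$. Setting $\pi_i'=\max(\pi_i,\epsilon)$, we obtain
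$$\mathbb E[S_i\bar g_i]\le rp_i\big(\alpha(x_i,\pi'_i)+5\epsilon\big).\tag{22}$$

If instead $rp_i<\epsilon^{-3}$, then $x_i\ln(1/\epsilon)\le1$. In that case $\alpha(x_i,\pi'_i)=1$, and (22) holds trivially.

By (18), $\sum_i\pi'_i\le(\delta+2\epsilon)F$. Combining (19), (22), and (9) yields
$$1-\mathsf R\le\Psi(\delta+2\epsilon)+5\epsilon\le\Psi(\delta)+2\epsilon/\delta+5\epsilon.$$
The required size of $F$ depends only on $\epsilon$ and $N$. Letting $\epsilon\to0$ completes the proof. ∎
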